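# A parallel-in-time preconditioner for the whole all-at-once system of subdiffusion equations with graded time steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a graded time mesh, the all-at-once matrix $\mathcal M$ of the $L1$ scheme for subdiffusion is not block Toeplitz. Zhao, Gu and Ostermann proved an $O(\alpha)$ estimate for an $\alpha$-circulant preconditioner on the uniform part of such a mesh. We construct a preconditioner $\mathcal P$ for the whole system. For a time-independent sectorial spatial matrix, any time mesh and any $\alpha\in(0,1)$, it satisfies $\|I-\mathcal P^{-1}\mathcal M\|\le\alpha$ in a maximum norm in time. Applying $\mathcal P^{-1}$ takes a single round of independent shifted spatial solves. On graded meshes with $M$ steps and fixed grading parameters, their number is $M+O(\sqrt M\ln^5(M/\alpha))$, or $M+O(\alpha^{-1}\ln^6(M/\alpha))$ for a variant based on the fast Fourier transform. At least $M$ solves are necessary for any preconditioner of this form. Errors in the solves are amplified by a factor that is bounded independently of $\alpha$. We also treat semilinear problems with a globally Lipschitz nonlinearity and a dissipative spatial matrix.

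## 1. Introduction

Transport in crowded or disordered media is often slower than Fick's law predicts, and equations with memory are a standard model for it [1]. We consider

$$
\int_0^t\xi_{1-\beta}(t-s)\,\partial_su(\cdot,s)\,ds=\kappa\Delta u+f\quad\text{in }\Omega\times(0,T],\qquad u|_{\partial\Omega}=0,\qquad u(\cdot,0)=u_0, \tag{1.1}
$$

where $0<\beta<1$, $\kappa>0$ and $\xi_\gamma(t)=t^{\gamma-1}/\Gamma(\gamma)$. Solutions are typically singular at $t=0$, so the $L1$ scheme is used on graded meshes [2, 3].

Parallel-in-time (PinT) methods based on diagonalization collect all $M$ time levels in one system and split it into independent spatial problems. Direct diagonalization with distinct steps [4] becomes ill-conditioned as $M$ grows; see the survey [5]. For uniform steps one can instead replace the Toeplitz time matrix by an $\alpha$-circulant one [6, 7]. In that setting, Wu and Zhou [8] analyzed the resulting iteration for convolution quadrature. Lin, Li and Hon [9] proved mesh-independent GMRES convergence for the $L1$ scheme with step $\tau$ and $\alpha=O(\tau^\beta)$. A two-sided preconditioner for uniform steps is given in [10].

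The $\alpha$-circulant transforms have condition number of about $1/\alpha$. Kressner, Massei and Zhu [11] avoid this for banded Toeplitz time matrices by adding a low-rank correction to a circulant solve; see also [12]. For fractional derivatives they interpolate between several circulant solves, which multiplies the number of spatial problems.

Less is known for variable steps. Goddard and Wathen [13] extended circulant preconditioning by a Neumann series. Hu, Rodrigo and Gaspar [14] combined hierarchical matrices with multigrid waveform relaxation on graded meshes. A small random perturbation makes any matrix diagonalizable [15], but the transforms are dense and their condition bound is inversely proportional to the size of the perturbation.

The closest work is that of Zhao, Gu and Ostermann [16], whose mesh is graded on $[0,T_0]$ and uniform on $[T_0,T]$. For the matrix $\mathcal M_{22}$ of the uniform part and its $\alpha$-circulant preconditioner $P_\alpha$, their Theorem 3.3 states that

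$$
\|I-P_\alpha^{-1}\mathcal M_{22}\|_{Q,\infty}\le C\alpha. \tag{1.2}
$$

The norm is the maximum norm in the eigenbasis of the discrete Laplacian. The constant is independent of the spatial eigenvalues and is defined by recursions over the time levels. On the graded part they use a banded preconditioner, applied by forward substitution. For its $M_0$ steps they prove termination of optimal Krylov methods within $\lceil M_0/3\rceil$ iterations.

In this paper we obtain an estimate of the form (1.2), with $C=1$, for the whole matrix $\mathcal M$ and a new preconditioner $\mathcal P$. It holds on every time mesh and in every spatial norm in which the spatial matrix is sectorial. For the five-point Laplacian this includes the norm in (1.2) and the maximum norm on the space-time grid.

One application of $\mathcal P^{-1}$ needs one round of independent spatial solves. Their number depends on the total variation of $\ln\tau_k$, where $\tau_k$ are the time steps. On the meshes of [16], with fixed parameters, it is $M+o(M)$ for any $\alpha$ bounded below by a fixed negative power of $M$. The sensitivity to errors in these solves contains no factor $1/\alpha$. We know of no earlier estimate of this kind for graded meshes.

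The idea of correcting a circulant solve by a low-rank term is taken from [11, 12]. We evaluate the correction with Rosenblum's integral formula [17] and contour quadrature, in the spirit of [18]. Applying such a quadrature to $\mathcal M^{-1}$ itself would cost $M$ solves per node. The new ingredients are a splitting of the nonuniform $L1$ matrix into well-conditioned blocks and a remainder of low numerical rank, together with the estimates that make this splitting uniform in the mesh.

Section 2 sets up the system. Section 3 constructs and analyzes the preconditioner. Section 4 deals with semilinear problems, and Section 5 concludes.

## 2. The all-at-once system

### 2.1. The time-stepping scheme

Let $0=t_0<\dots<t_M=T$ and $\tau_k=t_k-t_{k-1}$. With a spatial matrix $B\in\mathbb R^{N_s\times N_s}$, the $L1$ scheme reads

$$
\sum_{l=1}^ka_{k,l}(\boldsymbol u^l-\boldsymbol u^{l-1})=B\boldsymbol u^k+\boldsymbol f^k,\qquad a_{k,l}=\frac1{\tau_l}\int_{t_{l-1}}^{t_l}\xi_{1-\beta}(t_k-s)\,ds. \tag{2.1}
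$$

The mesh enters our estimates through

$$
\ell=\ln\frac{eT}{\tau_{\min}},\qquad \mathcal V=\sum_{k=2}^Mv_k,\qquad v_k=\Big|\ln\frac{\tau_k}{\tau_{k-1}}\Big|.
$$

Note that $\ell\ge1+\ln M$. The main example is the mesh of [16],

$$
t_k=T_0(k/M_0)^r\quad(k\le M_0),\qquad \tau_k=\frac{T-T_0}{M-M_0}\quad(k>M_0), \tag{2.2}
$$

with $r\ge1$. We also allow $T_0=T$ and $M_0=M$. The graded steps increase and there is at most one junction, so $\mathcal V\le2\ell$. For fixed $r$ and $T_0/T$ we have $\ell=O(\ln M)$.

### 2.2. The matrix form

The equations (2.1) form the system

$$
\mathcal M\boldsymbol u=\boldsymbol\eta+\boldsymbol f,\qquad\mathcal M=A\otimes I_s-I_t\otimes B,\qquad\boldsymbol\eta^k=a_{k,1}\boldsymbol u^0. \tag{2.3}
$$

Here $I_t$ and $I_s$ are identity matrices, and $A$ is lower triangular with $A(k,k)=a_{k,k}$ and $A(k,l)=a_{k,l}-a_{k,l+1}$ for $l<k$.

Let $\psi(x)=\beta x^{-1-\beta}/\Gamma(1-\beta)$, and let $\varphi_l$ be the hat function at $t_l$. Integration by parts and telescoping give

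$$
A(k,l)=-\int\varphi_l(s)\psi(t_k-s)\,ds<0\quad(l<k),\qquad\sum_{l=m}^kA(k,l)=a_{k,m}\ge\xi_{1-\beta}(t_k-t_{m-1}). \tag{2.4}
$$

For unit steps the weights are $b_m=\int_m^{m+1}\xi_{1-\beta}$, $\omega_0=b_0$ and

$$
\omega_m=b_m-b_{m-1}=-\int_{-1}^1(1-|y|)\psi(m+y)\,dy\quad(m\ge1),\qquad\sum_{m>n}|\omega_m|=b_n. \tag{2.5}
$$

We set $\omega_m=0$ for $m<0$ and $\omega(\zeta)=\sum_m\omega_m\zeta^m$.

Fix a norm $\|\cdot\|_s$ on $\mathbb C^{N_s}$ and put $\|\boldsymbol v\|=\max_k\|\boldsymbol v^k\|_s$. The induced norms satisfy $\|X\otimes Y\|\le\|X\|_\infty\|Y\|_s$. We write $X+z$ for $X+zI$. Throughout, $B$ is assumed to be sectorial: for some $\theta_0\in(0,\pi/2)$ and $K\ge1$,

$$
\|(z+B)^{-1}\|_s\le K/|z|\qquad\text{for } z\ne0,\ |\arg z|\ge\theta_0. \tag{2.6}
$$

From now on, $C$ denotes constants that depend only on $\beta$, $\theta_0$ and $K$. Absolute values and inequalities of matrices are entrywise, and $\mathbf 1$ is the vector of ones.

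**Remark 1.** Condition (2.6) holds uniformly in the spatial grid in the following cases.

1. $B=QD_BQ^T$ is symmetric negative semidefinite and $\|\boldsymbol v\|_s=\|Q^T\boldsymbol v\|_\infty$. One can take $\theta_0=\pi/4$ and $K=\sqrt2$. The induced norm is the norm in (1.2).
2. The norm comes from an inner product, and the numerical range of $-B$ lies in a fixed sector $|\arg z|\le\theta'<\pi/2$.
3. $B$ is the five-point Dirichlet Laplacian on a rectangle and $\|\cdot\|_s$ is the maximum norm.

For the last case, let $Z$ be the shift on $\ell^\infty(\mathbb Z)$. The second difference equals both $(Z-I)+(Z^{-1}-I)$ and $-(Z-I)(Z^{-1}-I)$. Moreover,

$$
\|(Z-I)e^{t(Z-I)}\|\le\sum_ne^{-t}\frac{t^n}{n!}\Big|\frac nt-1\Big|\le t^{-1/2}.
$$

Odd periodic extension and tensor products therefore give $\|e^{tB}\|_\infty\le1$ and $\|tBe^{tB}\|_\infty\le2$ for $t>0$. These two bounds imply (2.6) with absolute constants, by the characterization of bounded analytic semigroups [19, Theorem II.4.6].

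## 3. The preconditioner and its analysis

We first approximate $A$ by a block diagonal matrix $S$ with well-conditioned eigenvectors. We then compress the difference and use it to correct the solve with $S$. The construction depends on a parameter $\varepsilon\in(0,1/10]$, which is fixed in Theorem 3.1.

### 3.1. A block diagonal approximation

Split $\{1,\dots,M\}$ into $J$ blocks of consecutive indices. For the $j$th block $\{p+1,\dots,p+L\}$, let $A_j$ be the corresponding principal submatrix of $A$, and put $\tau=\tau_{p+1}$ and $V_j=\sum_{i=2}^Lv_{p+i}$. For $1\le k,l\le L$ define

$$
\hat A_j(k,l)=\tau^{-\beta}\omega_{k-l},\qquad H_j(k,l)=\tau^{-\beta}\sum_{n\ge1}2^{-n}|\omega_{k-l+nL}|,\qquad\boldsymbol d_j=\hat A_j\mathbf 1=\tau^{-\beta}(b_0,\dots,b_{L-1})^T.
$$

Let $\Theta=\operatorname{diag}(2^{(k-1)/L})$. The $(k,l)$ entry of $\Theta^{-1}(\hat A_j-H_j)\Theta$ is $\tau^{-\beta}\sum_{m\equiv k-l\ (\mathrm{mod}\ L)}2^{-m/L}\omega_m$. This matrix is therefore circulant, with eigenvalues

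$$
\tau^{-\beta}\omega\big(2^{-1/L}e^{2\pi\mathrm in/L}\big),\qquad 1\le n\le L. \tag{3.1}
$$

Such periodization is familiar from convolution quadrature [20]. We use it because $H_j$ has no jump at the diagonal, which is needed for Lemma 3.4.

Let $\mathbf 1_i$ denote the indicator vector of $\{i,\dots,L\}$.

**Lemma 3.1.** *Suppose that $V_j\le1/10$. Then:*

(a) $e^{-V_j}\boldsymbol d_j\le A_j\mathbf 1\le e^{V_j}\boldsymbol d_j$ *and* $H_j\mathbf 1\le\boldsymbol d_j/2$;

(b) $A_j=\hat A_jD_j+E_j$, *where $D_j$ is diagonal, $\|I-D_j\|_\infty\le2V_j$, and*
$$
|E_j|\mathbf 1\le3\sum_{i=2}^Lv_{p+i}\hat A_j\mathbf 1_i;
$$

(c) $|A_j-\hat A_j|\le5V_j|\hat A_j|$.

**Proof.** Let $\chi$ be the piecewise linear function with $\chi(k)=t_{p+k}$ for $0\le k\le L$. By (2.4),

$$
(A_j\mathbf 1)_k=\int_0^1\xi_{1-\beta}(\chi(k)-\chi(y))\,dy.
$$

Since $e^{-V_j}\tau\le\chi'\le e^{V_j}\tau$, the first claim of (a) follows. In row $k$ of $H_j$, the indices $k-l+nL$ are distinct and at least $k$. Hence (2.5) gives the second claim.

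For $l<k$, let $\bar\tau(y)$ be the mean of $\chi'$ over $(y,k)$. Then

$$
|A_j(k,l)|=\int_{l-1}^{l+1}(1-|y-l|)\,\psi(k-y)\,\bar\tau(y)^{-1-\beta}\chi'(y)\,dy.
$$

The numbers $\bar\tau(y)$, $\chi'(y)$ and $\tau_{p+l}$ lie between the smallest and the largest of $\tau_{p+l},\dots,\tau_{p+k}$. With $V_{lk}=\sum_{i=l+1}^kv_{p+i}$, it follows that

$$
e^{-2V_{lk}}\le\tau_{p+l}^{\beta}\,\bar\tau(y)^{-1-\beta}\chi'(y)\le e^{2V_{lk}}.
$$

Take $D_j=\operatorname{diag}((\tau/\tau_{p+l})^\beta)$. Then $\|I-D_j\|_\infty\le e^{V_j}-1\le2V_j$, the matrix $E_j$ is strictly lower triangular, and

$$
|E_j(k,l)|\le(e^{2V_{lk}}-1)e^{V_j}|\hat A_j(k,l)|\le3V_{lk}|\hat A_j(k,l)|.
$$

This proves (c). Summing over $l$ and exchanging the sums, we obtain

$$
(|E_j|\mathbf 1)_k\le3\sum_{i=2}^kv_{p+i}\,\tau^{-\beta}\sum_{l<i}|\omega_{k-l}|\le3\sum_{i=2}^kv_{p+i}\,\tau^{-\beta}b_{k-i}.
$$

Finally, $(\hat A_j\mathbf 1_i)_k$ equals $\tau^{-\beta}b_{k-i}$ for $k\ge i$ and vanishes otherwise. This gives (b). $\square$

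The next lemma separates the eigenvalues (3.1). Its proof is a quantitative version of Alexander's univalence argument [21].

**Lemma 3.2.** *There is $c_\beta>0$ such that $|\omega(\zeta)-\omega(\zeta')|\ge c_\beta|\zeta-\zeta'|$ for $|\zeta|,|\zeta'|<1$.*

**Proof.** By (2.5),

$$
m^{1+\beta}|\omega_m|=\frac\beta{\Gamma(1-\beta)}\int_0^1(1-y)\Big[\Big(1+\frac ym\Big)^{-1-\beta}+\Big(1-\frac ym\Big)^{-1-\beta}\Big]dy.
$$

By convexity, this is nonincreasing in $m$ and at least $\beta/\Gamma(1-\beta)$. Thus $\hat\omega_m=m|\omega_m|$ tends to zero, and

$$
\hat\omega_m-\hat\omega_{m+1}\ge\frac{\beta^2}{\Gamma(1-\beta)}(m+1)^{-1-\beta}\ge c\,\Big|\binom\beta m\Big|
$$

for some $c=c(\beta)>0$. We have

$$
-(1-\zeta)\omega'(\zeta)=\sum_{m\ge1}(\hat\omega_m-\hat\omega_{m+1})(1-\zeta^m),\qquad(1-\zeta)^\beta=\sum_{m\ge1}\Big|\binom\beta m\Big|(1-\zeta^m).
$$

Since $\operatorname{Re}(1-\zeta^m)\ge0$,

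$$
\operatorname{Re}\big[-(1-\zeta)\omega'(\zeta)\big]\ge c\operatorname{Re}(1-\zeta)^\beta\ge c_\beta|1-\zeta|,\qquad c_\beta=\tfrac c2\cos\tfrac{\pi\beta}2.
$$

The map $s=\ln(1-\zeta)$ sends the unit disc onto the convex set $\{|\operatorname{Im}s|<\pi/2,\ \operatorname{Re}s<\ln(2\cos\operatorname{Im}s)\}$, and $d\omega/ds=-(1-\zeta)\omega'(\zeta)$. Integrating along the segment $s(t)$ between the images $s,s'$ of $\zeta,\zeta'$ gives

$$
|\omega(\zeta)-\omega(\zeta')|\ge c_\beta|s-s'|\int_0^1|e^{s(t)}|\,dt\ge c_\beta|e^s-e^{s'}|=c_\beta|\zeta-\zeta'|.\qquad\square
$$

Put $\delta_\beta=\min\{1/10,\ c_\beta/(20b_0)\}$. We consider two variants. In each, the blocks are chosen from left to right and are as long as the stated conditions permit.

- **Variant F (Fourier transforms).** Require $V_j\le\varepsilon$, and set $S_j=\hat A_j-H_j$.
- **Variant D (small dense transforms).** Require $L\le\sqrt M$ and $LV_j\le\delta_\beta$, and set $S_j=A_j-H_j$.

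**Lemma 3.3.** *We have $J\le1+\mathcal V/\varepsilon$ in variant F, and $J\le C\sqrt{M(1+\mathcal V)}$ in variant D. In both variants, each block has a spectral decomposition*

$$
S_j=\sum_{n=1}^L\lambda_n\boldsymbol x_n\boldsymbol y_n^*,\qquad\boldsymbol y_m^*\boldsymbol x_n=\delta_{mn},\qquad\sum_{n=1}^L\|\boldsymbol x_n\|_\infty\|\boldsymbol y_n\|_1\le4M. \tag{3.2}
$$

*In variant F, the $\boldsymbol x_n$ are the Fourier vectors multiplied by $\Theta$.*

**Proof.** For $j<J$, let $V_j^+=V_j+v_{p+L+1}$. Then $\sum_jV_j^+\le\mathcal V$. In variant F, maximality gives $V_j^+>\varepsilon$, and the bound on $J$ follows.

In variant D, maximality gives $L+1>\sqrt M$ or $(L+1)V_j^+>\delta_\beta$. At most $2\sqrt M$ blocks are of the first kind. Since the numbers $L+1$ sum to at most $2M$, the Cauchy–Schwarz inequality shows that at most $(2M\mathcal V/\delta_\beta)^{1/2}$ blocks are of the second kind.

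In variant F, (3.2) follows from (3.1), and each product of norms is at most $2$.

In variant D we may assume $L\ge2$. Write $\Theta^{-1}S_j\Theta=Z_0+Z_1$, where $Z_0=\Theta^{-1}(\hat A_j-H_j)\Theta$ is normal. The points $2^{-1/L}e^{2\pi\mathrm in/L}$ are at least $2/L$ apart. By Lemma 3.2, the eigenvalues of $Z_0$ are at least $g_0=2c_\beta\tau^{-\beta}/L$ apart. The scaling by $\Theta$ does not enlarge lower triangular entries, so Lemma 3.1(c) yields

$$
\|Z_1\|_2\le5V_j\tau^{-\beta}\sum_m|\omega_m|=10b_0V_j\tau^{-\beta}\le g_0/4.
$$

On the circle of radius $g_0/2$ about any eigenvalue of $Z_0$, the resolvent of $Z_0+tZ_1$ therefore has spectral norm at most $4/g_0$ for $0\le t\le1$. By continuity in $t$, the $L$ associated Riesz projections of $Z_0+Z_1$ have rank one. Their norms are at most $2$. Undoing the scaling gives $\|\boldsymbol x_n\|_2\|\boldsymbol y_n\|_2\le4$. The sum in (3.2) is thus at most $4L^{3/2}\le4M$. $\square$

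### 3.2. Compression of the remainder

Let $S$, $H$ and $A_{\rm b}$ be the block diagonal matrices with blocks $S_j$, $H_j$ and $A_j$. Let $\boldsymbol d$ be the concatenation of the $\boldsymbol d_j$. Then

$$
S-A=F+N,\qquad N=(A_{\rm b}-A)-H, \tag{3.3}
$$

where $F=\operatorname{blockdiag}(\hat A_j-A_j)$ in variant F and $F=0$ in variant D.

The matrices $A_{\rm b}-A$ and $H$ are nonnegative and have disjoint supports. Since $A\mathbf 1\ge0$, Lemma 3.1(a) gives

$$
|N|\mathbf 1\le A_{\rm b}\mathbf 1+H\mathbf 1\le2\boldsymbol d. \tag{3.4}
$$

We compress $N$ by kernel expansion, as is usual for hierarchical matrices [14]. Here the error has to be small relative to each entry.

**Lemma 3.4.** *There are real matrices $U\ge0$ and $W$, of sizes $M\times R$ and $R\times M$, such that*

$$
|N-UW|\le\varepsilon|N|,\qquad U|W|\le|N|,\qquad R\le CJ\ell\ln(1/\varepsilon).
$$

**Proof.** We treat the rows of each block separately, once for $A_{\rm b}-A$ and once for $H$. By (2.4) and (2.5), in both cases the entry in local row $k$ and column $l$ has the form

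$$
\int_{[0,\infty)}(x_k+y)^{-1-\beta}\,d\nu_l(y),\qquad\nu_l\ge0.
$$

Here $x_k=t_{p+k}-t_{p+1}$ in the first case and $x_k=k-1$ in the second. If $L\ge2$, then $x_L/x_2\le2M$.

Keep the first row exactly, at the cost of one term. Divide the other rows into at most $1+\log_2(2M)$ groups, on each of which $x_k\in[X/2,X]$ for some $X>0$. For such $x$,

$$
(x+y)^{-1-\beta}=\sum_{m\ge0}\Big(1-\frac xX\Big)^m\,\frac{(1+\beta)_m}{m!}\,\frac{X^m}{(X+y)^{1+\beta+m}}.
$$

All terms are nonnegative. The $m$th term is at most $(m+1)2^{-m}$ times the zeroth one. Truncation after $m_0$ terms therefore gives a lower approximation with relative error at most $(m_0+2)2^{1-m_0}$. This is at most $\varepsilon$ for some $m_0\le C\ln(1/\varepsilon)$.

The factors $(1-x_k/X)^m$, extended by zero outside the group, form the columns of $U$. The remaining factors, integrated against $\nu_l$, form the rows of $W$, with a minus sign for $H$. The two inequalities follow because the supports of $A_{\rm b}-A$ and $H$ are disjoint. Counting the terms gives the bound on $R$. $\square$

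### 3.3. A PinT preconditioner for the whole system

Set

$$
\sigma=\tfrac16\xi_{1-\beta}(T),\qquad\bar a=b_0\tau_{\min}^{-\beta},\qquad\theta_1=\tfrac12\big(\theta_0+\tfrac\pi2\big),\qquad\mu(w)=\min\{1,\bar a/|w|\}.
$$

Since $\bar a/\sigma=6(T/\tau_{\min})^\beta/(1-\beta)$, we have $0<\ln(\bar a/\sigma)\le C\ell$.

**Lemma 3.5.** *Let $z=w-\sigma$. The matrices $S+z$ and $A+z$ are nonsingular for $\operatorname{Re}w\ge0$. For $\theta_0\le|\arg w|\le\theta_1$,*

$$
\|(S+z)^{-1}\|_\infty+\|(A+z)^{-1}\|_\infty+\|(z+B)^{-1}\|_s\le\frac C{\sigma+|w|}, \tag{3.5}
$$

$$
|(S+z)^{-1}|\,\boldsymbol d\le C\mu(w)\mathbf 1,\qquad\|(S+z)^{-1}F\|_\infty\le C\varepsilon\mu(w). \tag{3.6}
$$

**Proof.** In each block $L\tau\le e^{1/10}T$. Hence $\boldsymbol d\ge e^{-1/10}\xi_{1-\beta}(T)\mathbf 1\ge5\sigma\mathbf 1$. Lemma 3.1(a) gives $S\mathbf 1\ge\frac25\boldsymbol d$ in both variants. Together with (2.4), this shows that

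$$
(S-\sigma)\mathbf 1\ge\boldsymbol d/5\ge\sigma\mathbf 1,\qquad(A-\sigma)\mathbf 1\ge\sigma\mathbf 1.
$$

Both matrices have nonpositive off-diagonal entries. For $\operatorname{Re}w\ge0$, the Neumann series about the diagonal gives

$$
|(S+z)^{-1}|\le(S-\sigma+\operatorname{Re}w)^{-1}\le(S-\sigma)^{-1},\qquad\|(S+z)^{-1}\|_\infty\le(\sigma+\operatorname{Re}w)^{-1},
$$

and likewise for $A$.

In the stated sectors we have $\operatorname{Re}w\ge|w|\cos\theta_1$, $|\arg z|\ge\theta_0$ and $|z|\ge\sin\theta_0\max\{\sigma,|w|\}$. This proves (3.5). The first bound in (3.6) follows from $(S-\sigma)^{-1}\boldsymbol d\le5\cdot\mathbf 1$, from $\boldsymbol d\le\bar a\mathbf 1$ and from (3.5).

It remains to treat $F$ in variant F. Its blocks are $\hat A_j(I-D_j)-E_j$. The matrix

$$
(S_j+z)^{-1}\hat A_j=I+(S_j+z)^{-1}(H_j-z)
$$

has norm at most $C$, and $\|I-D_j\|_\infty\le2\varepsilon$. Next, $(H_j+\sigma)\mathbf 1\le\boldsymbol d_j$ implies

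$$
(S_j-\sigma)^{-1}\hat A_j\mathbf 1_i=\mathbf 1_i+(S_j-\sigma)^{-1}(H_j+\sigma)\mathbf 1_i\le6\cdot\mathbf 1.
$$

By Lemma 3.1(b), $\|(S_j+z)^{-1}E_j\|_\infty\le18V_j\le18\varepsilon$. Hence $\|(S+z)^{-1}F\|_\infty\le C\varepsilon$.

Lemma 3.1(c) also gives $\|F\|_\infty\le10\varepsilon\bar a$. By (3.5), the same norm is then at most $C\varepsilon\bar a/|w|$. $\square$

We now choose the quadrature. Let

$$
\theta=\frac{\theta_0+\theta_1}2,\qquad\vartheta=\frac{\theta_1-\theta_0}2,\qquad h=\frac{2\pi\vartheta}{\ln(1+1/\varepsilon)}<2.
$$

For both signs, and for all integers $m$ with $\varepsilon\sigma\le e^{mh}\le\bar a/\varepsilon$, take

$$
w_q=e^{mh\pm\mathrm i\theta},\qquad z_q=w_q-\sigma,\qquad c_q=\mp\frac{h\,w_q}{2\pi\mathrm i}.
$$

The number of nodes satisfies

$$
n_c\le C\big(\ell+\ln(1/\varepsilon)\big)\ln(1/\varepsilon). \tag{3.7}
$$

Put $\mathcal S=S\otimes I_s-I_t\otimes B$. The eigenvalues of $S$ have positive real parts by Lemma 3.5, so $\mathcal S$ is nonsingular. The preconditioner is defined by

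$$
\mathcal P^{-1}=\mathcal S^{-1}+\sum_{q=1}^{n_c}c_q\,(S+z_q)^{-1}UW(A+z_q)^{-1}\otimes(z_q+B)^{-1}. \tag{3.8}
$$

It is real, because the nodes and weights occur in conjugate pairs.

The vectors in (3.2) and the matrices $W(A+z_q)^{-1}$ and $c_q(S+z_q)^{-1}U$ are computed once. This involves time matrices only. The product $\mathcal P^{-1}\boldsymbol v$ is then obtained in three steps.

- **Step (a).** Apply $\boldsymbol y_n^*\otimes I_s$ to each block of $\boldsymbol v$, which gives $M$ spatial vectors. Apply $W(A+z_q)^{-1}\otimes I_s$ to $\boldsymbol v$, which gives $R$ spatial vectors for each $q$.
- **Step (b).** Solve with $\lambda_n-B$ for the first set of vectors and with $z_q+B$ for the second. All $M+n_cR$ systems are independent.
- **Step (c).** Apply $\boldsymbol x_n\otimes I_s$ and $c_q(S+z_q)^{-1}U\otimes I_s$ to the respective solutions, and add the results.

A *vector operation* means a linear combination of two spatial vectors.

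**Theorem 3.1.** *Let $0<\beta<1$, and let $B$ satisfy (2.6). There is $c_0\in(0,1/10]$, depending only on $\beta$, $\theta_0$ and $K$, with the following property. For every time mesh and every $\alpha\in(0,1)$, the choice $\varepsilon=c_0\alpha/\ell$ gives, in both variants,*

$$
\|I-\mathcal P^{-1}\mathcal M\|\le\alpha. \tag{3.9}
$$

*With $\Lambda=\ell+\ln(1/\alpha)$, Step (b) consists of at most $M+M_+$ independent solves, where*

$$
M_+=\begin{cases}C\,(1+\mathcal V\Lambda/\alpha)\,\Lambda^4&\text{in variant F},\\[2pt] C\sqrt{M(1+\mathcal V)}\;\Lambda^4&\text{in variant D}.\end{cases} \tag{3.10}
$$

*Steps (a) and (c) take $O(MM_+)$ vector operations and have parallel depth $O(\ln(M+M_+))$.*

**Proof.** Let $\mathcal C$ be the positively oriented boundary of the sector $\{w-\sigma:|\arg w|<\theta\}$. The sector contains the spectrum of $-B$, and $(S+z)^{-1}$ and $(A+z)^{-1}$ are analytic on its closure. Rosenblum's formula takes the form

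$$
\mathcal S^{-1}=\frac1{2\pi\mathrm i}\int_{\mathcal C}(S+z)^{-1}\otimes(z+B)^{-1}\,dz. \tag{3.11}
$$

To verify it, close the contour by a large arc, whose contribution tends to zero. The product of $\mathcal S$ with the integrand is $I_t\otimes(z+B)^{-1}-(S+z)^{-1}\otimes I_s$, and its integral over the closed contour is $2\pi\mathrm i\,I$.

Put $m(w)=\min\{|w|/\sigma,\,1,\,\bar a/|w|\}$. Then

$$
\frac{|w|\,\mu(w)}{\sigma+|w|}\le m(w),\qquad\int_0^\infty m(x)\,\frac{dx}x=2+\ln\frac{\bar a}\sigma\le C\ell.
$$

We insert Lemma 3.5 into (3.11), and use (3.4) and $|N-UW|\mathbf 1\le2\varepsilon\boldsymbol d$. This gives

$$
\|\mathcal S^{-1}((F+N-UW)\otimes I_s)\|\le C\varepsilon\ell,\qquad\|\mathcal S^{-1}((F+N)\otimes I_s)\|\le C\ell. \tag{3.12}
$$

Next, let $\Phi(z)=(S+z)^{-1}UW(A+z)^{-1}$. Since $\mathcal M=(A+z)\otimes I_s-I_t\otimes(z+B)$,

$$
\Psi(z):=\big(\Phi(z)\otimes(z+B)^{-1}\big)\mathcal M=(S+z)^{-1}UW\otimes(z+B)^{-1}-\Phi(z)\otimes I_s.
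$$

The function $\Phi$ is analytic in the sector and is $O(|z|^{-2})$ there, so its integral over $\mathcal C$ vanishes. By (3.11),

$$
\frac1{2\pi\mathrm i}\int_{\mathcal C}\Psi\,dz=\mathcal S^{-1}(UW\otimes I_s).
$$

Together with (3.3) and (3.8), this yields

$$
I-\mathcal P^{-1}\mathcal M=\mathcal S^{-1}\big((F+N-UW)\otimes I_s\big)+\Big[\frac1{2\pi\mathrm i}\int_{\mathcal C}\Psi\,dz-\sum_qc_q\Psi(z_q)\Big]. \tag{3.13}
$$

The bracket is the error of a truncated trapezoidal rule for the two functions

$$
\Psi_\pm(x)=w\,\Psi(w-\sigma),\qquad w=e^{x\pm\mathrm i\theta}.
$$

They are analytic for $|\operatorname{Im}x|\le\vartheta$. By Lemma 3.5 and $|UW|\mathbf 1\le2\boldsymbol d$, they satisfy $\|\Psi_\pm(x)\|\le Cm(w)$ in this strip.

We use the following result [22, Theorem 5.1]. Suppose that a function is analytic in $|\operatorname{Im}x|<\vartheta$, tends to zero uniformly at infinity, and has $L^1$ norm at most $X$ on each horizontal line in the strip. Then the trapezoidal rule on $\mathbb R$ with step $h$ has error at most $2X/(e^{2\pi\vartheta/h}-1)$. The result extends to matrix-valued functions by duality.

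In our case $X\le C\ell$, so this error is at most $C\varepsilon\ell$. The omitted nodes contribute at most $Ch\varepsilon/(1-e^{-h})\le C\varepsilon$. By (3.12) and (3.13),

$$
\|I-\mathcal P^{-1}\mathcal M\|\le C\varepsilon\ell.
$$

This proves (3.9) for small $c_0$. In particular, the matrix in (3.8) is nonsingular.

For this $\varepsilon$ we have $\ln(1/\varepsilon)\le C\Lambda$. Lemma 3.4 and (3.7) give $n_cR\le CJ\Lambda^4$, and Lemma 3.3 then gives (3.10).

The block transforms cost $O(M\ell)$ vector operations in variant F, by fast Fourier transforms, and $O(M^{3/2})$ in variant D. The other products in Steps (a) and (c) cost $O(Mn_cR)$. All of them have logarithmic depth when sums are evaluated by binary trees. $\square$

**Corollary 3.1.** *Let $B$ satisfy (2.6). On the meshes (2.2), with fixed $r$ and $T_0/T$, the estimate (3.9) is attained with one round of*

$$
M+O\big(\alpha^{-1}\ln^6(M/\alpha)\big)\quad\text{or}\quad M+O\big(\sqrt M\,\ln^5(M/\alpha)\big)
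$$

*solves, in variants F and D respectively.*

**Proof.** Insert $\mathcal V\le2\ell$ and $\ell=O(\ln M)$ into (3.10). $\square$

For fixed $\alpha$, variant F needs $O(M\ln^6M)$ vector operations on these meshes. The preconditioned Richardson iteration then reduces the error by the factor $\alpha$ in every step. Variant D serves as a direct solver: for any fixed $\gamma>0$, one round of $M+o(M)$ solves gives the solution of (2.3) with relative error $M^{-\gamma}$.

**Remark 2.** The leading term $M$ is optimal among methods of this form. One round of $M'$ solves, preceded and followed by linear combinations of time levels, produces an operator

$$
\mathcal G=\sum_{n=1}^{M'}\boldsymbol x_n\boldsymbol y_n^*\otimes Y_n.
$$

If $M'<M$, some nonzero vector is orthogonal to all the $\boldsymbol x_n$. Then $\mathcal G$ is singular, and $\|I-\mathcal G\mathcal M\|\ge1$.

For the $\alpha$-circulant preconditioner in (1.2), a small $\alpha$ comes with an ill-conditioned scaling matrix. The next result shows that errors in the solves of (3.8) are not amplified more as $\alpha$ decreases.

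**Theorem 3.2.** *In the setting of Theorem 3.1, suppose that every solve in Step (b) has relative error at most $\rho$ in $\|\cdot\|_s$, and that Steps (a) and (c) are exact. Then the vector $\tilde{\boldsymbol u}$ computed from $\boldsymbol v=\mathcal M\boldsymbol u$ satisfies*

$$
\|\tilde{\boldsymbol u}-\boldsymbol u\|\le(\alpha+C\rho M\ell)\,\|\boldsymbol u\|.
$$

**Proof.** Let $\boldsymbol u'=\mathcal S^{-1}\mathcal M\boldsymbol u$. By (3.3) and (3.12), $\|\boldsymbol u'\|\le C\ell\|\boldsymbol u\|$. The exact solution of the $n$th system in a block is obtained by applying $\boldsymbol y_n^*\otimes I_s$ to that block of $\boldsymbol u'$. By (3.2), the errors in these systems change the output by at most $4\rho M\|\boldsymbol u'\|$.

The exact solutions at the node $z_q$ are the components of

$$
\big(W\otimes(z_q+B)^{-1}-W(A+z_q)^{-1}\otimes I_s\big)\boldsymbol u.
$$

By (3.5), the $i$th component has norm at most $C(|W|\mathbf 1)_i\|\boldsymbol u\|/(\sigma+|w_q|)$. Now $U\ge0$ and $U|W|\mathbf 1\le2\boldsymbol d$. By (3.6), the errors in these systems change the output by at most

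$$
C\rho\|\boldsymbol u\|\sum_q\frac{|c_q|\,\mu(w_q)}{\sigma+|w_q|}\le C\rho\|\boldsymbol u\|\;h\sum_qm(w_q)\le C\rho\ell\|\boldsymbol u\|.
$$

Adding both contributions to (3.9) proves the claim. $\square$

## 4. Extension to the semilinear problem

Replace the source in (1.1) by a nonlinear term $g(u)$. The all-at-once system becomes

$$
\mathcal M\boldsymbol u-\boldsymbol G(\boldsymbol u)=\boldsymbol\eta,\qquad\boldsymbol G(\boldsymbol u)^k=g(\boldsymbol u^k). \tag{4.1}
$$

In the modified Newton method of [16, Section 4], we apply the preconditioner once in place of each inner solve:

$$
\boldsymbol u^{(n+1)}=\boldsymbol u^{(n)}-\mathcal P^{-1}\big(\mathcal M\boldsymbol u^{(n)}-\boldsymbol G(\boldsymbol u^{(n)})-\boldsymbol\eta\big). \tag{4.2}
$$

In addition to (2.6), we assume that $B$ is dissipative:

$$
\|(\lambda-B)^{-1}\|_s\le1/\lambda\qquad\text{for }\lambda>0. \tag{4.3}
$$

This holds in all three cases of Remark 1.

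**Theorem 4.1.** *Assume (2.6) and (4.3). Let $g:\mathbb R^{N_s}\to\mathbb R^{N_s}$ be globally Lipschitz in $\|\cdot\|_s$ with constant $L_g$. Choose $\gamma>0$ with $\xi_{1-\beta}(2/\gamma)\ge8L_g$, and suppose that $\tau_{\max}\le1/\gamma$. Let $\mathcal P$ be as in Theorem 3.1 with $\alpha=e^{-\gamma T}/5$. Then (4.1) has a unique solution $\boldsymbol u$, and for every real initial guess*

$$
\|\boldsymbol u^{(n)}-\boldsymbol u\|\le e^{\gamma T}2^{-n}\|\boldsymbol u^{(0)}-\boldsymbol u\|.
$$

**Proof.** Let $\phi_k=e^{\gamma t_k}$ and $\|\boldsymbol v\|_\gamma=\max_k\|\boldsymbol v^k\|_s/\phi_k$. For given $k$, let $m$ be the largest index in $\{1,\dots,k-1\}$ with $t_m\le t_k-1/\gamma$, or $m=0$ if there is none. Then $t_k-t_m\le2/\gamma$, and $\phi_l\le\phi_k/2$ for $1\le l\le m$. By (2.4),

$$
(A\boldsymbol\phi)_k=a_{k,1}\phi_k+\sum_{l<k}|A(k,l)|(\phi_k-\phi_l)\ge\tfrac12a_{k,m+1}\phi_k\ge4L_g\phi_k.
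$$

If $\mathcal M\boldsymbol y=\boldsymbol v$, then (4.3) gives $\sum_lA(k,l)\|\boldsymbol y^l\|_s\le\|\boldsymbol v^k\|_s$ for each $k$. Since $A^{-1}\ge0$, the map $\mathcal M^{-1}\boldsymbol G$ has Lipschitz constant at most $1/4$ in $\|\cdot\|_\gamma$.

Put $\mathcal E=I-\mathcal P^{-1}\mathcal M$. By (3.9), $\|\mathcal E\|_\gamma\le e^{\gamma T}\alpha=1/5$. The iteration (4.2) applies the map

$$
\boldsymbol v\mapsto\mathcal E\boldsymbol v+(I-\mathcal E)\mathcal M^{-1}(\boldsymbol G(\boldsymbol v)+\boldsymbol\eta),
$$

whose Lipschitz constant is at most $\frac15+\frac65\cdot\frac14=\frac12$. Its fixed points are the solutions of (4.1). Banach's theorem and $\|\boldsymbol v\|_\gamma\le\|\boldsymbol v\|\le e^{\gamma T}\|\boldsymbol v\|_\gamma$ complete the proof. $\square$

## 5. Concluding remarks

For sectorial spatial matrices, the preconditioner (3.8) extends the estimate (1.2) from the uniform part of the mesh to the complete all-at-once system, with constant one. On graded meshes it uses one round of spatial solves, and their number is asymptotically minimal in the sense of Remark 2. The bound on its sensitivity to inexact solves does not grow as the tolerance decreases.

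The results are theoretical, and no numerical experiments are reported. The constants and the powers of the logarithms have not been optimized, so $M_+$ may exceed $M$ for moderate $M$. The operation counts exclude the precomputation with time matrices and the evaluation of residuals. Theorem 3.2 does not account for rounding in the time transforms. Finally, (3.9) holds on every mesh, but (3.10) does not give $M+o(M)$ solves when the steps oscillate so strongly that $\mathcal V$ is comparable with $M$. We leave open whether that count can be reached on such meshes with the same stability.
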